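# THE EXACT NOISE THRESHOLD FOR UNIVERSAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much arbitrary spectral-norm noise is compatible with perfect clustering in the model that unites independent subspace clustering, orthogonal nonnegative matrix factorization, and K-means. The critical ratio of noise to singular value gap is $\sin(\frac14\arcsin 2\gamma)$, where $\gamma$ is the norm of the weakest cut through a cluster in the noiseless projection operator. For every fixed subspace dimension $r$, we reach this threshold in polynomial time, whatever the number and sizes of the clusters. For unrestricted $r$, a random walk algorithm comes within a factor $10\sqrt{\ln 4r}$. Under a standard complexity assumption, every polynomial-time algorithm must lose a power of $\ln r$.

## 1 INTRODUCTION

When samples lie on independent subspaces, the projection $\mathbf P$ onto the row space of the data is block diagonal, with one block per cluster (Costeira & Kanade, 1998). *Universal Clustering Bounds* (Anonymous) turns this fact into a single deterministic guarantee for subspace clustering (SC), orthogonal nonnegative matrix factorization (ONMF), and K-means. Its main theorem says that thresholding an estimate of $\mathbf P$ recovers $K$ clusters of dimension $r$ if

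$$\frac{\|\mathbf Z\|}{\delta}<\frac{\epsilon}{\sqrt{8Kr}}.\tag{1}$$

Here $\mathbf Z$ is the noise, $\delta$ is a singular value gap, and $\epsilon$ is the smallest magnitude of an entry in the blocks of $\mathbf P$, which the proof takes to have no zeros. A single small entry makes (1) nearly vacuous, even if the rest of the block holds the cluster firmly together.

We replace the right side of (1) by the best possible function of $\mathbf P$, which depends on the weakest cut rather than the weakest entry. The new threshold is always larger, by a factor of at least $\sqrt{Kr\,n_{\min}}$, where $n_{\min}$ is the smallest cluster size. It can remain bounded away from zero when $\epsilon=0$. We then determine how closely efficient algorithms can approach it: exactly for fixed $r$, and within a polylogarithmic factor in $r$ in general, with a polylogarithmic loss being unavoidable.

## 2 ONE NUMBER FOR EVERY MODEL

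### The Model

We observe
$$\mathbf X=\mathbf M+\mathbf Z\in\mathbb R^{m\times n}.$$
The indices $[n]$ are partitioned into clusters $\Omega_1,\dots,\Omega_K$, with $2\le K<n$. The columns of $\mathbf M$ in $\Omega_k$ span a subspace of dimension $r_k$, where $1\le r_k\le r$, and $\operatorname{rank}\mathbf M=d:=\sum_k r_k$. The setting of (1) is $r_k=r$. ONMF and K-means have $r=1$, with nonnegative and constant coefficients, respectively.

Let $\mathbf P$ project onto the row space of $\mathbf M$. By counting dimensions, this space is the direct sum of the row spaces of the clusters. Hence $\mathbf P$ is block diagonal, with a block of rank $r_k$ on $\Omega_k$. Let $\hat{\mathbf V}\in\mathbb R^{n\times d}$ contain the $d$ leading right singular vectors of $\mathbf X$, and put $\hat{\mathbf P}=\hat{\mathbf V}\hat{\mathbf V}^{\mathsf T}$. As in (1), assume
$$\delta:=\sigma_d(\mathbf M)-\sigma_{d+1}(\mathbf X)>0,\qquad\text{and write}\qquad \eta:=\|\mathbf Z\|/\delta .$$
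All matrix norms are spectral norms.

### The Weakest Cut

For $S\subseteq[n]$, let $\mathbf D_S$ be the diagonal projection onto the coordinates in $S$, and set
$$c(S)=\|\mathbf D_{S^c}\mathbf P\mathbf D_S\|,\qquad \hat c(S)=\|\mathbf D_{S^c}\hat{\mathbf P}\mathbf D_S\|.$$
Unions of clusters have $c(S)=0$. We call all other sets *splitting*. Define
$$\gamma:=\min_{S\text{ splitting}}c(S),\qquad \theta:=\tfrac12\arcsin 2\gamma,\qquad \eta_\star:=\sin\tfrac{\theta}{2}.$$
By (3) below, $\gamma\le\frac12$. We assume $\gamma>0$, which says that no cluster decomposes further. Since $\gamma=\sin\theta\cos\theta$, we have $\eta_\star>\frac12\sin\theta\ge\gamma/2$.

## 3 TWO ESTIMATORS FROM ONE PROJECTION

Both estimators take $\mathbf X$, $K$, $d$ and $r$ as input.

**Estimator A.** Let $\hat{\mathbf v}_i\in\mathbb R^d$ be the rows of $\hat{\mathbf V}$. For each $\rho\le\min(r,d)$ and each $T\subseteq[n]$ with $\rho\le|T|\le64\rho$, let $\hat{\mathcal L}$ be the span of the $\rho$ leading right singular vectors of the row submatrix $\hat{\mathbf V}_T$. Record two candidate clusters:
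$$T\qquad\text{and}\qquad\{i:\ \hat{\mathbf v}_i\text{ makes an angle less than }45^\circ\text{ with }\hat{\mathcal L}\}.$$
Sort all candidates by increasing $\hat c$. Starting from the partition $\{[n]\}$, refine by each candidate in turn, and stop once there are at least $K$ parts.

**Estimator B.** For probability vectors $p,q$, let $\angle(p,q)=\arccos\sum_j\sqrt{p_jq_j}$. This is the spherical distance between $\sqrt p$ and $\sqrt q$, so it is a metric. Put $\Lambda=\ln4r$ and $L=\lceil2\Lambda\rceil$. Start with $n$ singleton groups, and repeat the following until $K$ groups remain.

1. For this round, freeze the $K-1$ groups with smallest $\hat c$.
2. Build a Markov matrix $\hat{\mathbf Q}$ on the groups. A frozen group $I$ has $\hat{\mathbf Q}_{II}=1$. For any other $I$, take a leading unit left singular vector $\hat{\mathbf u}_I$ of $\mathbf D_{I^c}\hat{\mathbf P}\mathbf D_I$, and set $\hat{\mathbf Q}_{IJ}=\|\mathbf D_J\hat{\mathbf u}_I\|^2$.
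3. Write $\hat{\mathbf Q}^t_I$ for row $I$ of $\hat{\mathbf Q}^t$. Merge a pair $I\ne J$ that minimizes $\min_{1\le t\le L}\angle(\hat{\mathbf Q}^{t+1}_I,\hat{\mathbf Q}^t_J)$.

We count singular value decompositions at their usual arithmetic cost. Once $\hat{\mathbf V}$ is known, Estimator A takes $n^{O(r)}$ operations and Estimator B takes $O(n^4\ln4r)$.

## 4 THE EXACT THRESHOLD AND THE PRICE OF SPEED

Our main result identifies $\eta_\star$ as the threshold for perfect clustering.

**Theorem 1 (Exact threshold).** *Estimator A returns the true clusters whenever*
$$\frac{\|\mathbf Z\|}{\delta}<\eta_\star=\sin\Big(\tfrac14\arcsin2\gamma\Big).\tag{2}$$
*This bound is sharp in two senses.*

*(i) For every $\mathbf P$, there is a data matrix $\mathbf X$ that arises from two models with different clusterings and the same $K$ and $d$. Both have $\eta=\eta_\star(\mathbf P)$, and the first has projection $\mathbf P$.*

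*(ii) For all $K,r\ge2$ and $0<\gamma\le1/\sqrt8$, there is a data matrix $\mathbf X$ that arises from two models with different clusterings. Both have $K$ subspaces of dimension exactly $r$, weakest cut $\gamma$, and $\eta=\eta_\star$.*

Part (i) concerns each individual $\mathbf P$. Part (ii) shows that the constant cannot be improved even if the estimator is told $\gamma$ and all the dimensions.

When $r$ is large, Estimator B retains almost all of this tolerance. Its loss involves neither $n$ nor $K$.

**Theorem 2 (Every dimension).** *Estimator B returns the true clusters whenever*
$$\frac{\|\mathbf Z\|}{\delta}\le\frac{\gamma}{10\sqrt{\ln4r}}.$$

Some loss of this kind is necessary, even for two clusters.

**Theorem 3 (Hardness).** *Consider randomized polynomial-time algorithms for rational inputs with $K=2$ and $r_1=r_2=r$.*

*(i) If one recovers the clusters whenever $\eta\le\gamma/C$, for some constant $C$, then $\mathrm{NP}=\mathrm{RP}$.*

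*(ii) If one recovers the clusters whenever $\eta\le\gamma/(\ln4r)^{1/60}$, then every problem in $\mathrm{NP}$ has a randomized quasi-polynomial-time algorithm.*

To compare (2) with (1), note that a splitting set divides some cluster into two nonempty pieces, one of size at least $n_{\min}/2$. A row or column of the block between these pieces has norm at least $\epsilon\sqrt{n_{\min}/2}$. Together with $\eta_\star>\gamma/2$, this gives the following.

**Corollary 1 (Comparison).** *Condition (2) holds whenever $\eta\le\epsilon\sqrt{n_{\min}/8}$. In particular, it holds under (1).*

For $r=1$ we have $\epsilon=\min_i\mathbf P_{ii}$. A subset $S$ of a cluster has $c(S)^2=a(1-a)$, where $a=\sum_{i\in S}\mathbf P_{ii}$. Hence $\sin\theta=\sqrt\epsilon$.

**Corollary 2 (ONMF and K-means).** *For $r=1$, the clusters can be recovered in polynomial time whenever $\delta\ge2\|\mathbf Z\|/\sqrt\epsilon$. For K-means with largest cluster size $N$, this reads $\delta\ge2\sqrt N\|\mathbf Z\|$, whereas (1) requires $\delta>\sqrt{8K}\,N\|\mathbf Z\|$.*

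The K-means bound is optimal within a factor $\sqrt2+o(1)$ even among K-means models. Take orthonormal centers and clusters of sizes $N$ and $N-1$, and place one sample of the larger cluster midway between the two centers. Either assignment of that sample gives $\eta=1/\sqrt{2(N-1)}$.

### Practical Considerations

Neither estimator needs a tuning parameter or an estimate of $\gamma$ or $\|\mathbf Z\|$. Estimator A has a large exponent and serves to locate the threshold. Estimator B uses only singular vectors and matrix products. Our results are theoretical, and we report no experiments.

The optimality in Theorem 1 is among conditions that, like (1), involve only $\mathbf P$ and $\|\mathbf Z\|/\delta$. Additional assumptions, such as independent noise, can permit a larger $\|\mathbf Z\|$. We also leave open the best exponent of $\ln r$, which Theorems 2 and 3 place between $1/60$ and $1/2$.

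## 5 RELATED WORK

The closest result is (1), from which we take the model and the ratio $\|\mathbf Z\|/\delta$. For SC with bounded noise in each sample, Wang & Xu (2016) exclude false connections. Wang, Wang & Singh (2016) obtain exact clustering under inradius and restricted eigenvalue conditions. These results allow dependent subspaces, but the latter requires every $r$ samples of a cluster to be well conditioned, which we do not. Its counterexample erases weak links within clusters, an idea that also underlies Theorem 1(ii).

For K-means, Kumar & Kannan (2010) and Awasthi & Sheffet (2012) combine spectral-norm separation with a proximity condition on individual samples. Zhang & Zhou (2024) give an entrywise analysis of spectral clustering. These guarantees use more information than $\|\mathbf Z\|$ and are not comparable with (2). Sinop (2016) rounds a subspace to a partition with no loss in $K$, but treats piecewise constant subspaces and approximate recovery. To our knowledge, the exact threshold, and efficient recovery near it for general $r$, are new.

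Several tools are borrowed. Estimator A relies on the sparsification lemma of Boutsidis, Drineas & Magdon-Ismail (2014). Merging groups with similar random walks is the idea of Walktrap (Pons & Latapy, 2006). Comparing walks through entropy increments goes back to Kaimanovich & Vershik (1983), and was made quantitative by Benjamini et al. (2015). The new ingredients in Estimator B are a walk rebuilt from singular vectors after each merge, and a bound on its information in terms of rank.

Our reduction is in the spirit of the combinatorial gap theorem of Barto & Kozik (2022). It adapts arguments of Nisan, Blum–Impagliazzo, and Nisan–Smolensky on sensitivity, certificates and degree (see Buhrman & de Wolf, 2002), and the local correction idea of Gopalan et al. (2016).

## 6 PROOFS

### 6.1 Perturbation of Cuts

We first recall the bound of Wedin (1972), with its short proof.

**Lemma 1.** $\|\mathbf P-\hat{\mathbf P}\|\le\eta$.

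*Proof.* Let $\boldsymbol\Pi,\hat{\boldsymbol\Pi}$ be the corresponding left singular projections. Put $a=\|\mathbf P(\mathbf I-\hat{\mathbf P})\|$ and $b=\|\boldsymbol\Pi(\mathbf I-\hat{\boldsymbol\Pi})\|$. The identity
$$\mathbf M(\mathbf I-\hat{\mathbf P})=\boldsymbol\Pi(\mathbf I-\hat{\boldsymbol\Pi})\mathbf X(\mathbf I-\hat{\mathbf P})-\boldsymbol\Pi\mathbf Z(\mathbf I-\hat{\mathbf P})$$
gives $\sigma_d(\mathbf M)a\le\sigma_{d+1}(\mathbf X)b+\|\mathbf Z\|$. Transposing gives the same inequality with $a$ and $b$ exchanged, so $\max(a,b)\le\eta$. Finally, $a=\|\mathbf P-\hat{\mathbf P}\|$ because the ranks agree. ∎

Let $\alpha=\arcsin\|\mathbf P-\hat{\mathbf P}\|$. Rotating the basis $\hat{\mathbf V}$ does not affect our estimators. Using principal vectors, we may therefore assume that $\mathbf P=\mathbf V\mathbf V^{\mathsf T}$ with $\mathbf V$ orthonormal, and that $\mathbf V^{\mathsf T}\hat{\mathbf V}$ is diagonal with entries at least $\cos\alpha$. Then $\mathbf V\mathbf y$ and $\hat{\mathbf V}\mathbf y$ make an angle at most $\alpha$ for every unit $\mathbf y$. In particular, $\|\hat{\mathbf V}-\mathbf V\|\le2\sin(\alpha/2)$.

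For $S\subseteq[n]$, write the eigenvalues of $\mathbf A=\mathbf V^{\mathsf T}\mathbf D_S\mathbf V$ as $\cos^2\phi_j$, with $0\le\phi_1\le\dots\le\phi_d\le\pi/2$. Then
$$c(S)^2=\|\mathbf A-\mathbf A^2\|=\|\mathbf P\mathbf D_S(\mathbf I-\mathbf P)\|^2,\qquad \tfrac12\arcsin2c(S)=\max_j\min\big(\phi_j,\tfrac\pi2-\phi_j\big).\tag{3}$$

**Lemma 2.** *For every $S$, $\ \big|\frac12\arcsin2\hat c(S)-\frac12\arcsin2c(S)\big|\le\alpha$.*

*Proof.* Assume $S\neq\emptyset$. By the Courant–Fischer theorem,
$$\phi_j=\min_{\dim E=j}\ \max_{\mathbf y\in E,\ \|\mathbf y\|=1}\arccos\|\mathbf D_S\mathbf V\mathbf y\|.$$
The inner quantity is the spherical distance from $\mathbf V\mathbf y$ to the unit vectors supported on $S$. It changes by at most $\alpha$ when $\hat{\mathbf V}$ replaces $\mathbf V$. So does each $\phi_j$, and (3) finishes the proof. ∎

### 6.2 Proof of Theorem 1

**Recovery.** By (2) and Lemma 1, $\alpha<\theta/2$. By Lemma 2, $\frac12\arcsin2\hat c(S)$ is below $\theta/2$ for unions of clusters and above $\theta/2$ for splitting sets. Estimator A therefore processes all candidates that are unions of clusters before any splitting candidate. It remains to show that every cluster is a candidate.

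Fix a cluster $\Omega$ of size $N$ and dimension $\rho$. If $N\le64\rho$, it is a candidate by construction. Suppose $N>64\rho$. The rows $\mathbf v_i$ of $\mathbf V$ with $i\in\Omega$ span a $\rho$-dimensional space $\mathcal L$, and $\sum_{i\in\Omega}\mathbf v_i\mathbf v_i^{\mathsf T}$ is the projection $\boldsymbol\Pi_{\mathcal L}$. All other rows are orthogonal to $\mathcal L$.

Every row satisfies $\|\mathbf v_i\|\ge\sin\theta$. Indeed, either $\{i\}$ is a cluster and $\|\mathbf v_i\|=1$, or
$$\|\mathbf v_i\|\sqrt{1-\|\mathbf v_i\|^2}=c(\{i\})\ge\sin\theta\cos\theta.$$
Since $\theta\le\pi/4$, it follows that
$$e:=\|\hat{\mathbf V}-\mathbf V\|\le2\sin\frac\theta4=\frac{\sin\theta}{2\cos(\theta/4)\cos(\theta/2)}\le0.552\min_{i\in[n]}\|\mathbf v_i\|\le0.552\sqrt{\rho/N}.$$
Thus every $\hat{\mathbf v}_i$ is within $\arcsin0.552<34^\circ$ of $\mathbf v_i$.

We use the dual-set spectral sparsification lemma of Boutsidis et al. (2014), with the standard basis as its second set. It states that if $\sum_{i=1}^N\mathbf a_i\mathbf a_i^{\mathsf T}=\mathbf I_\rho$ and $\rho<t\le N$, then there are weights $0\le s_i\le(1+\sqrt{N/t})^2$, at most $t$ of them nonzero, such that
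$$\sum_i s_i\mathbf a_i\mathbf a_i^{\mathsf T}\succeq(1-\sqrt{\rho/t})^2\,\mathbf I_\rho.$$
Apply this in $\mathcal L$ with $t=64\rho$. The support $T\subseteq\Omega$ of the weights satisfies
$$\sigma_\rho(\mathbf V_T)\ge\frac{\sqrt t-\sqrt\rho}{\sqrt t+\sqrt N}\ge3.5\sqrt{\rho/N}.$$
Because $\mathbf V_T(\mathbf I-\boldsymbol\Pi_{\mathcal L})=\mathbf 0$, the space $\hat{\mathcal L}$ computed from $T$ and $\rho$ obeys
$$\|\boldsymbol\Pi_{\hat{\mathcal L}}(\mathbf I-\boldsymbol\Pi_{\mathcal L})\|\le\frac{\|\hat{\mathbf V}_T(\mathbf I-\boldsymbol\Pi_{\mathcal L})\|}{\sigma_\rho(\hat{\mathbf V}_T)}\le\frac{e}{\sigma_\rho(\mathbf V_T)-e}\le\frac{0.552}{2.948}<\sin11^\circ.$$
The angle between $\hat{\mathbf v}_i$ and $\hat{\mathcal L}$ is therefore less than $34^\circ+11^\circ=45^\circ$ for $i\in\Omega$, and greater than $90^\circ-34^\circ-11^\circ=45^\circ$ otherwise. So $\Omega$ is a candidate.

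**Sharpness.** Both constructions produce matrices $\mathbf M,\mathbf M'$ with orthonormal rows $\mathbf b_j$ and $\mathbf b_j'$, $1\le j\le d$, that have two properties. The spaces $\operatorname{span}(\mathbf b_j,\mathbf b_j')$ are mutually orthogonal, and the largest angle between $\mathbf b_j$ and $\mathbf b_j'$ is $\theta$. Append a zero row to both matrices and set $\mathbf X=(\mathbf M+\mathbf M')/2$. Both models then have $\delta=1$ and $\|\mathbf Z\|=\sin(\theta/2)$, as required.

*(i)* Since $c(S)=\max_kc(S\cap\Omega_k)$, the minimum $\gamma$ is attained within one cluster, say at $\emptyset\ne S\subsetneq\Omega_1$. Choose an orthonormal basis $(\mathbf b_j)$ of the range of $\mathbf P$ that diagonalizes the form $\mathbf y\mapsto\|\mathbf D_S\mathbf y\|^2$, with each vector supported on one cluster. The spaces $\operatorname{span}(\mathbf D_S\mathbf b_j,\mathbf D_{S^c}\mathbf b_j)$ are mutually orthogonal.

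Let $\mathbf b_j'$ be the longer of $\mathbf D_S\mathbf b_j$ and $\mathbf D_{S^c}\mathbf b_j$, normalized. By (3), the largest angle is $\theta$. After exchanging $S$ and $\Omega_1\setminus S$ if necessary, some $\mathbf b_j'$ is supported on $\Omega_1\setminus S$. Then $\mathbf M'$ is a model with clusters $\Omega_1\setminus S,\ \Omega_2\cup S,\ \Omega_3,\dots,\Omega_K$.

*(ii)* Here $\theta\le\pi/8$. Arrange $2Kr$ coordinates in pairs indexed by $j\in\mathbb Z/Kr\mathbb Z$. Let $\mathbf p_j$ and $\mathbf q_j$ equal $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ on pair $j$, and zero elsewhere. Set
$$\mathbf b_j=\cos\theta_j\,\mathbf p_j+\sin\theta_j\,\mathbf q_{j+1},$$
where $\theta_j=0$ if $j\equiv0\pmod r$ and $\theta_j=\theta$ otherwise. The clusters are $K$ runs of $r$ consecutive pairs, each of dimension $r$. Define $\mathbf b_j'$ in the same way using $j\equiv1\pmod r$. This shifts the clusters by one pair.

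It remains to compute the weakest cut, which is the same in both models. If a splitting set $S$ is a union of pairs, then $\mathbf A$ is diagonal in the basis $(\mathbf b_j)$. Its diagonal entries lie in $\{0,1,\cos^2\theta,\sin^2\theta\}$ and are not all $0$ or $1$, so $c(S)=\gamma$. If $S$ separates pair $j$, then $c(S)$ is at least the entry of $\mathbf P$ joining that pair, which is
$$\tfrac12(\cos^2\theta_j-\sin^2\theta_{j-1})\ge\tfrac12\cos2\theta\ge\tfrac12\sin 2\theta=\gamma.\qquad∎$$

### 6.3 Proof of Theorem 2

The following lemma finds two states with similar walks. It needs no assumption on mixing.

**Lemma 3.** *Let $\mathbf Q$ be a finite Markov matrix with zero diagonal and $\sum_J\max_I\mathbf Q_{IJ}\le\exp(\Lambda)$. For every integer $L\ge1$, there are states $I\ne J$ and $1\le t\le L$ with $\angle(\mathbf Q^{t+1}_I,\mathbf Q^t_J)\le\sqrt{\Lambda/L}$.*

*Proof.* Let $Y_0,Y_1,\dots$ be a stationary chain with transitions $\mathbf Q$, and let $h_t=\mathrm{MI}(Y_0;Y_t)\ge0$ denote mutual information. For the probability vector $\nu_J\propto\max_I\mathbf Q_{IJ}$,
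$$h_1\le\mathbb E\,\mathrm{KL}(\mathbf Q_{Y_0}\,\|\,\nu)\le\Lambda.$$
The Markov property and stationarity give $\mathrm{MI}(Y_0,Y_1;Y_{t+1})=h_t$. By the chain rule,
$$h_t-h_{t+1}=\mathrm{MI}(Y_1;Y_{t+1}\mid Y_0)=\mathbb E\,\mathrm{KL}\big(\mathbf Q^t_{Y_1}\,\|\,\mathbf Q^{t+1}_{Y_0}\big).$$
The sum over $1\le t\le L$ is at most $\Lambda$, and $Y_0\ne Y_1$ almost surely. So $\mathrm{KL}(\mathbf Q^t_J\|\mathbf Q^{t+1}_I)\le\Lambda/L$ for some $t\le L$ and $I\ne J$.

Jensen's inequality gives $\cos\angle(p,q)\ge\exp(-\mathrm{KL}(p\|q)/2)$. Since $\cos x\le\exp(-x^2/2)$ on $[0,\pi/2]$, we get $\angle(p,q)^2\le\mathrm{KL}(p\|q)$. ∎

We show by induction that every group of Estimator B lies within a cluster. Suppose this holds at the start of a round with more than $K$ groups.

**Some cluster has no frozen group.** A group that is a whole cluster has $\hat c\le\eta$. Any other group has $\hat c\ge\gamma-\eta>\eta$. If $q$ groups are whole clusters, then $q\le K-1$, so all of them are frozen. The other $K-1-q$ frozen groups cannot meet all of the remaining $K-q$ clusters. Let $\Omega$ be a cluster with no frozen group.

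**An ideal walk.** For an unfrozen group $I$, choose a unit vector $\mathbf y_I$ with $\mathbf D_{I^c}\hat{\mathbf P}\mathbf D_I\mathbf y_I=\hat c(I)\hat{\mathbf u}_I$. This vector has length at least $\gamma-\eta$, and $\mathbf D_{I^c}\mathbf P\mathbf D_I\mathbf y_I$ is within $\eta$ of it. The normalization $\mathbf u_I$ of the latter vector therefore satisfies
$$\langle\mathbf u_I,\hat{\mathbf u}_I\rangle\ge\sqrt{1-\beta^2},\qquad\beta:=\frac{\eta}{\gamma-\eta}\le\frac1{10\sqrt\Lambda-1}.$$
Define $\mathbf Q$ like $\hat{\mathbf Q}$, with $\mathbf u_I$ in place of $\hat{\mathbf u}_I$. Since $\mathbf P$ is block diagonal, this walk never changes cluster.

By Cauchy–Schwarz, $\sum_J\sqrt{\mathbf Q_{IJ}\hat{\mathbf Q}_{IJ}}\ge\sqrt{1-\beta^2}$ for every $I$. For probability row vectors $p,\hat p$, a second application gives
$$\cos\angle(p\mathbf Q,\hat p\hat{\mathbf Q})\ge\sum_{I,J}\sqrt{p_I\hat p_I\mathbf Q_{IJ}\hat{\mathbf Q}_{IJ}}\ge\sqrt{1-\beta^2}\,\cos\angle(p,\hat p).$$
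Hence $\cos\angle(\mathbf Q^t_I,\hat{\mathbf Q}^t_I)\ge(1-\beta^2)^{t/2}$. For $t\le L+1\le3.5\Lambda$, we obtain
$$\angle(\mathbf Q^t_I,\hat{\mathbf Q}^t_I)^2\le-t\ln(1-\beta^2)\le\frac{t\beta^2}{1-\beta^2}\le\frac{3.5\Lambda}{100\Lambda-20\sqrt\Lambda}\le\frac{3.5}{80}<0.21^2.\tag{4}$$

**Rank limits information.** Restrict $\mathbf Q$ to the groups in $\Omega$. This is a Markov matrix with zero diagonal. Put $\tau_J=\operatorname{tr}(\mathbf D_J\mathbf P)$, so that $\sum_{J\subseteq\Omega}\tau_J\le r$. Each $\mathbf u_I$ is proportional to $\mathbf D_{I^c}\mathbf y$ for a unit vector $\mathbf y$ in the range of $\mathbf P$, and any such vector has $\|\mathbf D_J\mathbf y\|^2\le\tau_J$. If $\tau_I\le\frac12$, then for $J\neq I$,
$$\mathbf Q_{IJ}=\frac{\|\mathbf D_J\mathbf y\|^2}{1-\|\mathbf D_I\mathbf y\|^2}\le2\tau_J.$$
Fewer than $2r$ groups in $\Omega$ have $\tau_I>\frac12$, and each of their rows sums to one. Thus $\sum_J\max_I\mathbf Q_{IJ}\le4r$ on $\Omega$.

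**The merge is correct.** By Lemma 3 and (4), some pair of groups in $\Omega$ has score at most $1/\sqrt2+0.42<1.13$ in step 3. For groups in different clusters, the ideal walks have disjoint supports, so the score is at least $\pi/2-0.42>1.15$. The merged pair therefore lies in one cluster. When $K$ groups remain, they are the clusters. ∎

### 6.4 Proof of Theorem 3

Let $\Phi$ be a 3-CNF formula on $N$ variables with exactly one satisfying assignment $w$. We will construct data whose clusters reveal $w$. The main task is to show that every splitting cut is large.

Fix an integer $h\ge2$, and set
$$s=h^2-1,\quad D=s^4,\quad \kappa=4D^3+2D,\quad B_0=(s+1)\kappa+1,\quad B=B_0^2+s\kappa.$$
For a set $A$ of at most $\kappa$ variables, let $\Sigma_A\subseteq\{0,1\}^A$ consist of the assignments satisfying every clause contained in $A$. We write $\pi$ for restriction maps, and say that a point lies *above* its restrictions.

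A *predicate over $A$* is a Boolean function of the variables of $\Phi$ computed by a decision tree that queries only $A$ and has at most $B$ leaves. It is *small* if $B_0$ leaves suffice. Any $q$ distinct points of $\{0,1\}^A$ can be separated by a tree with $q$ leaves, and hence by at most $q-1$ variables. In particular, small predicates realize every pattern of values on at most $B_0$ points.

A *star* is a tuple $(x;y_1,\dots,y_{4h^2})$ of predicates over a common $A$ such that the sets $\{a\in\Sigma_A:y_j(a)\ne x(a)\}$ are pairwise disjoint. A Boolean labeling $F$ of all predicates is *admissible* if every star has at most $s$ indices $j$ with $F(y_j)\ne F(x)$. By padding with copies of $x$, this bound also applies to shorter tuples. By repeating one predicate, we see that for $x$ over $A$, the label $F(x)$ depends only on $x|_{\Sigma_A}$.

**Lemma 4.** *Every admissible labeling has the form $F(x)=g(x(w))$ for some $g:\{0,1\}\to\{0,1\}$.*

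*Proof.* **Step 1: the label of a small predicate can be found with few queries.** Fix $A$, and write $x\oplus E$ for $x$ with its values flipped on $E$. Suppose $x,y$ are small and $F(x)\ne F(y)$. We claim that there is $E\subseteq\Sigma_A\cap\{x\ne y\}$ with $|E|\le s$ and $F(x\oplus E)\ne F(x)$.

Take a common refinement of the two trees, with at most $B_0^2$ leaves. Among the leaves on which $x\ne y$, choose a minimal set whose flipping changes the label of $x$. After flipping them, restoring any one leaf changes the label back. By admissibility, the set has at most $s$ leaves.

Split these leaves on a variable of $A$, where it is not already fixed, and again pass to a minimal set. After doing this for every variable of $A$, we have at most $s$ single points. All trees used have at most $B_0^2+s\kappa=B$ leaves. Discarding points outside $\Sigma_A$ proves the claim.

For small $x$, take a maximal disjoint family of sets $E\subseteq\Sigma_A$ with $|E|\le s$ and $F(x\oplus E)\ne F(x)$. It has at most $s$ members, so its union $C_x$ has at most $s^2$ points. By the claim and maximality, every small predicate that agrees with $x$ on $C_x$ has label $F(x)$. Call $x|_{C_x}$ an $F(x)$-certificate. Every $0$-certificate conflicts with every $1$-certificate, since otherwise one small predicate would match both.

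Given query access to a small $x$, repeat the following $s^2$ times: choose a $1$-certificate consistent with the answers so far, if there is one, and query all its points. Output $1$ exactly when a consistent $1$-certificate remains. If $F(x)=1$, the certificate of $x$ always remains. If $F(x)=0$, every consistent $1$-certificate contains an unqueried point of $C_x$, so none remains after $s^2$ rounds.

This procedure defines a function $G_A:\{0,1\}^{\Sigma_A}\to\{0,1\}$ of decision-tree depth at most $D$, with $F(x)=G_A(x|_{\Sigma_A})$ for small $x$. Moreover,
$$G_A(z)=G_{A'}(z\circ\pi)\qquad\text{for all }A\subseteq A'\text{ and }z\in\{0,1\}^{\Sigma_A}.\tag{5}$$
Indeed, the two sides together inspect at most $2D\le B_0$ values of $z$. Some small $x$ over $A$ matches these values, and both sides then equal $F(x)$.

**Step 2: every nonconstant family of this kind detects $w$.** A *system* with base $A_0$ and budget $b$ is a family of functions $H_A:\{0,1\}^{\Sigma_A}\to\{0,1\}$ of depth at most $D$ that satisfies (5). It is indexed by the sets $A\supseteq A_0$ with $|A\setminus A_0|\le b$. Let $R_A\subseteq\Sigma_A$ be the set of coordinates on which $H_A$ depends. By (5), $R_A\subseteq\pi(R_{A'})$ for $A\subseteq A'$, so $|R_A|$ is nondecreasing in $A$.

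We prove the following by induction on $j$.

> If $H_{A_0}$ is nonconstant, every $H_A$ has degree at most $j$ as a real multilinear polynomial, and $b\ge4D^2j$, then $w|_A\in R_A$ for some $A$.

The case $j=0$ is vacuous. For $j\ge1$ there are two cases.

*Case 1: $|R_A|\le D^2$ whenever $|A\setminus A_0|\le3D^2$.* Starting at $A_0$, add at most three variables at a time as long as this increases $|R_A|$. There are at most $D^2-1$ increases. At the final set $A$, restriction is a bijection $R_{A\cup C}\to R_{A\cup C'}$ for all $C'\subseteq C$ with $|C|\le3$.

A point $a\in R_A$ thus has a unique lift in each $R_{A\cup C}$, and these lifts are mutually consistent. They define an assignment to all variables that satisfies every clause. Hence $a=w|_A$.

*Case 2: $|R_A|>D^2$ for some $A$ with $|A\setminus A_0|\le3D^2$.* Let $\mu(A)$ be the largest number of disjoint sets $E\subseteq\Sigma_A$ with $H_A(\mathbb 1_E)\ne H_A(0)$. Each such set contains a point queried on input $0$, so $1\le\mu\le D$. Add at most $D$ variables at a time as long as this increases $\mu$. We reach a set $A_1$ with $|A_1\setminus A_0|\le4D^2-D$ at which no such increase is possible.

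Choose a family attaining $\mu(A_1)$. Keeping only the points of each $E$ that are queried on input $\mathbb 1_E$, we may assume $|E|\le D$. The union $Y$ of the family then has at most $D^2$ points.

We claim that for every $A\supseteq A_1$ in the system, $H_A(z)=H_A(0)$ whenever $z$ vanishes above $Y$. Suppose not. Add at most $D$ variables of $A$ to $A_1$ to obtain a set $A_2$ that separates the points queried on input $z$. Let $E\subseteq\Sigma_{A_2}$ consist of the restrictions of those queried points at which $z=1$. By (5),
$$H_{A_2}(\mathbb 1_E)=H_A(z)\ne H_A(0)=H_{A_2}(0).$$
The set $E$ is disjoint from the preimages of our family. Hence $\mu(A_2)>\mu(A_1)$, a contradiction.

Consequently, every nonconstant monomial of $H_A$ contains a coordinate above $Y$. Since $|R_{A_1}|>|Y|$, we can fix the coordinates in $Y$ so that $H_{A_1}$ stays nonconstant. In each $H_A$, give every coordinate above $Y$ the value of its restriction. The result is a system with base $A_1$, budget at least $4D^2(j-1)$, and degree at most $j-1$. Fixing coordinates does not enlarge any $R_A$, so the induction hypothesis finishes this case.

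**Step 3: no other point matters.** Suppose $G_A$ depends on some $a\ne w|_A$. Take two inputs that differ only at $a$ and have different outputs. Together they query at most $2D$ points, including $a$. Choose $A_0\subseteq A$ with $|A_0|\le2D$ that separates the distinct points among these and $w|_A$. By (5), $G_{A_0}$ depends on $a_0=a|_{A_0}$, and $a_0\ne w|_{A_0}$.

Fix all other coordinates of $G_{A_0}$ so that it stays nonconstant, and fix the coordinates above them accordingly. This gives a system of budget $4D^3$ and degree at most $D$ that depends only on points above $a_0$. By Step 2, $w$ lies above $a_0$, a contradiction. Hence $F(x)=g(x(w))$ for all small $x$, where $g(0)$ and $g(1)$ are the labels of the two constant predicates.

For a general predicate, induct on the number of leaves with value $1$. If there are at most $s+1$, pruning gives a tree with at most $B_0$ leaves, so the predicate is small. Otherwise, at least $s+1$ of these leaves do not contain $w$. Setting any one of them to $0$ gives a predicate with label $g(x(w))$, by induction. These changes are disjoint, so admissibility forces $F(x)=g(x(w))$. ∎

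**The graph.** For each star, create $4h^2+1$ new vertices carrying its predicates. Join the center to the others by edges of weight $1/(2h)$. For each predicate, also join all vertices carrying it by a path with unit weights. Add the weights of parallel edges. The adjacency matrix $\mathbf W$ has norm at most $1+2=3$.

The value $x(w)$ divides the vertices into two *sides*. They have equal size, say $r$, because negating all predicates is an involution on stars. Let $\mathbf W_0$ be $\mathbf W$ with the edges between the sides removed. No path edge and at most one edge of each star is removed, so
$$\|\mathbf W-\mathbf W_0\|\le1/(2h),\qquad\|\mathbf W_0\|\le3.$$

Let $S_1$ be a vertex set that is not a union of sides. Either it cuts a path edge, or its indicator defines a labeling that is not admissible, by Lemma 4. In the second case it cuts at least $s+1$ edges of one star, and at least $s$ of these belong to $\mathbf W_0$. In both cases,
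$$\|\mathbf D_{S_1^c}\mathbf W_0\mathbf D_{S_1}\|\ge\frac{\sqrt s}{2h}\ge\frac13.\tag{6}$$

**The data.** Put $\mathbf G=\mathbf I+\mathbf W_0$, and set
$$\mathbf X=[\,\mathbf I\ \ \ \mathbf I+\mathbf W\,],\qquad\mathbf M=[\,\mathbf I\ \ \ \mathbf G\,],$$
each with a zero row appended. The two copies of each side form a cluster of dimension $r$. We have $\delta\ge1$, so $\eta\le1/(2h)$.

Let $\mathbf Y=\binom{-\mathbf G}{\mathbf I}$, so that $\mathbf M\mathbf Y=\mathbf 0$. Consider a splitting set $S$, with parts $S_1,S_2$ in the two copies. By (3),
$$\|\mathbf G\mathbf D_{S_2}-\mathbf D_{S_1}\mathbf G\|=\|\mathbf M\mathbf P\mathbf D_S(\mathbf I-\mathbf P)\mathbf Y\|\le(1+\|\mathbf G\|^2)\,c(S)\le17\,c(S).$$
If $S_1\ne S_2$, the matrix on the left has a diagonal entry $\pm1$. If $S_1=S_2$, its norm is at least $1/3$ by (6). Thus $\gamma\ge1/51$, and
$$\eta\le26\gamma/h.$$

**Conclusion.** There are at most $(N+1)^\kappa\,2^{O(h^2B\log\kappa)}$ stars, where $\kappa=O(h^{24})$ and $B=O(h^{52})$. Hence $r$ and the time needed to construct $\mathbf X$ from $\Phi$ are both at most
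$$\exp O(h^{24}\log N+h^{55}).$$
The clusters reveal $w$, because $w_i=1$ exactly when the predicate given by variable $i$ is clustered with the constant predicate $1$.

For (i), take a constant $h\ge26C$. The construction then takes polynomial time. For (ii), take $h=\lceil\log N\rceil$. The construction takes quasi-polynomial time, and $\ln4r=O(h^{55})$, so $h/26\ge(\ln4r)^{1/60}$ for large $N$. In each case the assumed algorithm finds $w$.

Finally, Valiant & Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. The standard gate-by-gate conversion to 3-CNF preserves the number of solutions. Repeating the reduction, running the above procedure within its time bound, and checking the assignment found decides satisfiability in the claimed time. ∎

## REFERENCES

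Anonymous. Universal clustering bounds. Manuscript under double-blind review.

P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX-RANDOM*, 2012.

L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 2014.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 2002.

J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 1998.

P. Gopalan, N. Nisan, R. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. *ITCS*, 2016.

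V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 1983.

A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. *FOCS*, 2010.

P. Pons and M. Latapy. Computing communities in large networks using random walks. *Journal of Graph Algorithms and Applications*, 2006.

A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. *SODA*, 2016.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

Y. Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016.

Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *Journal of Machine Learning Research*, 2016.

P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.

A. Y. Zhang and H. H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. *Annals of Statistics*, 2024.
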